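# The topology of feasible sets under the relaxed constant positive linear dependence constraint qualification and the limits of R-regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehlitz and Minchenko proved that locally bounded convex constraint systems are R-regular relative to their domain under the relaxed constant positive linear dependence constraint qualification (RCPLD). We determine how far convexity can be weakened in this result and how much topological stability can be added to its conclusion. We consider locally bounded systems whose data and partial gradients are continuous. If RCPLD holds on the reference feasible set, each of its connected components either disappears under a small change of the parameter or becomes homeomorphic to its product with a cube. It follows that connectedness is the exact substitute for convexity. We then construct examples showing that nothing more is preserved. Two compact connected sets with RCPLD descriptions are, up to homeomorphism, the ends of a bounded one-parameter family of connected feasible sets satisfying RCPLD if and only if they are simple homotopy equivalent. The same obstruction applies to every bounded R-regular family, so no other sufficient condition for R-regularity can overcome it. Finally, for lower level problems with a continuous value function whose solution mapping satisfies RCPLD, we characterize when the pessimistic bilevel problem on a compact set is solvable for all upper level objectives.

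**MSC:** 49J53, 57Q10, 90C30, 90C31

## 1 Introduction

The stability of a feasible set can be measured by how far the set moves under perturbations and by whether it keeps its shape. The first question leads to uniform error bounds, known as *R-regularity* or *Robinson stability*, see Gfrerer and Mordukhovich (2017). The second leads to topological stability. The Mangasarian–Fromovitz constraint qualification (MFCQ) settles both. However, it fails on the boundary of the domain, and it always fails for the value function description of a solution mapping.

We study mappings of the form
$$
\Gamma(x):=\{y\in\mathbb R^m\mid h_i(x,y)\le 0\ (i\in I),\ h_i(x,y)=0\ (i\in J)\},\tag{1.1}
$$
where $I$ and $J$ are finite, and all $h_i$ and $\nabla_yh_i$ are continuous. Mehlitz and Minchenko (2020) replaced MFCQ by the weaker condition RCPLD of Andreani et al. (2012a). Their Theorem 3.3 gives R-regularity, and hence lower semicontinuity, relative to $\operatorname{dom}\Gamma$ for convex and locally bounded systems. Their Example 3.7 shows that convexity cannot simply be deleted, and their nonconvex Theorem 3.6 assumes inner semicontinuity from the outset.

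On the topological side, Guddat et al. (1986) showed that MFCQ characterizes the compact feasible sets whose homeomorphism type survives all $C^1$-small perturbations of the data. More recently, Jiang et al. (2026) used the invariance of the stratified feasible set as an obstruction to linear independence of the active gradients at all parameters of a bilevel problem. Neither result covers degenerate systems.

We determine what RCPLD preserves. Let $\Gamma$ be locally bounded at $\bar x$ and let $\Gamma(\bar x)$ be connected. Write $\cong$ for homeomorphy and $Q:=[0,1]^{\mathbb N}$ for the Hilbert cube. For $x\in\operatorname{dom}\Gamma$ near $\bar x$, the situation is as follows.

| Assumption on $\{\bar x\}\times\Gamma(\bar x)$ | Conclusion | Reference |
|---|---|---|
| MFCQ | $\Gamma(x)\cong\Gamma(\bar x)$ | Guddat et al. (1986) |
| RCPLD | $\Gamma(x)\cong\Gamma(\bar x)\times[0,1]^{k(x)}$, and $\Gamma$ is R-regular | Theorem 3.3, Corollary 3.4 |
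| R-regularity | $\Gamma(x)\times Q\cong\Gamma(\bar x)\times Q$, and finite cubes need not suffice | Theorem 4.1, Example 4.2 |
| constant rank of the subspace component, with $\Gamma$ Lipschitz | the homotopy type may change | Example 4.3 |

Our main construction, Theorem 4.4, shows that the second and third rows are optimal. Along paths of parameters, and with the ambient dimension left free, the simple homotopy type is the only topological invariant. For instance, a right-hand side perturbation satisfying RCPLD can turn a disc with two holes into a torus with one hole. In contrast, no bounded R-regular family of type (1.1) joins the homotopy equivalent lens spaces $L(7,1)$ and $L(7,2)$, however many variables and constraints it uses.

Section 2 collects notation, two lemmas on constraint qualifications, and the results from geometric topology which we quote. Section 3 proves the product theorem. Section 4 contains the obstruction and the matching construction. Section 5 treats solution mappings and pessimistic bilevel optimization, and Section 6 concludes.

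## 2 Notation and preliminaries

### 2.1 Basic notation

We use the Euclidean norm and write $\mathbb U_\varepsilon(y)$ and $\mathbb B_\varepsilon(y)$ for open and closed balls. For an index set $K$, we put $h_K:=(h_i)_{i\in K}$. A *cube* is a set $[0,1]^k$ with finite $k\ge0$. Components are connected components, and manifolds may have a boundary.

**Assumption 2.1.** A set $\Omega\subset\operatorname{dom}\Gamma\subset\mathbb R^n$ and a point $\bar x\in\Omega$ are fixed. All $h_i$ and $\nabla_yh_i$ are continuous on $\Omega\times\mathbb R^m$.

Parameters always belong to $\Omega$. Neighborhoods, semicontinuity, local boundedness, R-regularity, and constraint qualifications are all understood relative to $\Omega$. The choice in Mehlitz and Minchenko (2020) is $\Omega=\operatorname{dom}\Gamma$.

Set
$$\operatorname{res}(x,y):=\max\bigl(\{0\}\cup\{h_i(x,y)\mid i\in I\}\cup\{|h_i(x,y)|\mid i\in J\}\bigr).$$
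The mapping $\Gamma$ is *R-regular* at $(\bar x,\bar y)\in\operatorname{gph}\Gamma$ if there is $\kappa>0$ with
$$\operatorname{dist}(y,\Gamma(x))\le\kappa\operatorname{res}(x,y)$$
for all $(x,y)$ near $(\bar x,\bar y)$.

If $\Gamma$ is locally bounded at $\bar x$, then $\Gamma(\bar x)$ is compact, and each of its neighborhoods contains $\Gamma(x)$ for all $x$ near $\bar x$.

### 2.2 Constraint qualifications

For $y\in\Gamma(x)$, let $I(x,y)$ be the set of active inequalities, and define
$$
\begin{aligned}
\mathcal N(x,y)&:=\Bigl\{\textstyle\sum_{i\in I(x,y)\cup J}\lambda_i\nabla_yh_i(x,y)\Bigm|\lambda_i\ge0\ (i\in I(x,y))\Bigr\},\\
I_0(x,y)&:=\{i\in I(x,y)\mid-\nabla_yh_i(x,y)\in\mathcal N(x,y)\}.
\end{aligned}
$$
A *relation* among vectors is the coefficient vector of a vanishing linear combination. For $K\subset I$ and $J'\subset J$, the pair $(K,J')$ is *positively dependent* at $(x,y)$ if the gradients $\nabla_yh_i(x,y)$, $i\in K\cup J'$, have a nonzero relation which is nonnegative on $K$.

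**Definition 2.2.** Let $\bar y\in\Gamma(\bar x)$.

(a) *MFCQ* holds at $(\bar x,\bar y)$ if $(I(\bar x,\bar y),J)$ is not positively dependent there.

(b) *RCPLD* holds at $(\bar x,\bar y)$ if there are $J'\subset J$ and a neighborhood of this point on which the following hold.

- (i) The gradients indexed by $J'$ form a basis of the span of those indexed by $J$.
- (ii) The gradients indexed by $K\cup J'$ are linearly dependent whenever $K\subset I(\bar x,\bar y)$ and $(K,J')$ is positively dependent at $(\bar x,\bar y)$.

(c) The *constant rank of the subspace component* condition (CRSC) holds at $(\bar x,\bar y)$ if the gradients indexed by $I_0(\bar x,\bar y)\cup J$ have constant rank near $(\bar x,\bar y)$.

MFCQ implies RCPLD, which implies CRSC, see Andreani et al. (2012a,b). Each of them makes the Karush–Kuhn–Tucker conditions necessary for local optimality. In particular, if one of them holds at $(x,y)$ and $y$ locally minimizes the distance to $\nu$ over $\Gamma(x)$, then $\nu-y\in\mathcal N(x,y)$. A feasible set satisfying MFCQ is a topological manifold, since it is locally a Lipschitz epigraph in a chart of the manifold defined by the equations.

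The next lemma isolates the multiplier estimate behind the theorems of Mehlitz and Minchenko.

**Lemma 2.3.** *Let RCPLD hold at $(\bar x,\bar y)$. There are $\kappa>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that, for all $x\in U$ and $y\in\Gamma(x)\cap V$, RCPLD holds at $(x,y)$ and*
$$
\nu\in V,\quad \nu-y\in\mathcal N(x,y)\quad\Longrightarrow\quad\|\nu-y\|\le\kappa\operatorname{res}(x,\nu).\tag{2.1}
$$

*Proof.* Consider the sets $K\subset I(\bar x,\bar y)$ for which $(K,J')$ is not positively dependent at $(\bar x,\bar y)$. By compactness, there is $c>0$ such that
$$\Bigl\|\sum\nolimits_{i\in K\cup J'}\lambda_i\nabla_yh_i(x,y)\Bigr\|\ge c\|\lambda\|_1$$
for all these $K$, all $\lambda$ which are nonnegative on $K$, and all $(x,y)$ near $(\bar x,\bar y)$. Since $I(x,y)\subset I(\bar x,\bar y)$ locally, RCPLD persists.

Put $v:=\nu-y$. By (i) and Carathéodory's theorem, $v=\sum_{i\in K\cup J'}\lambda_i\nabla_yh_i(x,y)$, where $K\subset I(x,y)$, $\lambda$ is nonnegative on $K$, and the gradients involved are linearly independent. By (ii), $K$ is one of the sets above. Hence $\|\lambda\|_1\le\|v\|/c$.

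For small $U$ and a small ball $V$, we have
$$|h_i(x,\nu)-h_i(x,y)-\nabla_yh_i(x,y)^\top v|\le c\|v\|/2$$
for all $i$. As $h_i(x,y)=0$ on $K\cup J'$, this gives
$$\|v\|^2=\sum\nolimits_i\lambda_i\nabla_yh_i(x,y)^\top v\le\|v\|\operatorname{res}(x,\nu)/c+\|v\|^2/2 .$$
Thus (2.1) holds with $\kappa=2/c$. ∎

We need the stability theorem of Guddat et al. (1986) with homeomorphisms that depend continuously on the parameter. We include the standard flow argument.

**Lemma 2.4.** *Let $Z$ be a metric space, let $W\subset\mathbb R^m$ be open, and let*
$$\Upsilon(z):=\{y\in W\mid g(z,y)\le0,\ e(z,y)=0\},$$
*where the vector functions $g,e$ and their $y$-derivatives are continuous. Suppose that the sets $\Upsilon(z)$, for $z$ near $\bar z$, lie in one compact subset of $W$, and that $A:=\Upsilon(\bar z)$ is nonempty and satisfies MFCQ everywhere. Then there are a neighborhood $U$ of $\bar z$ and a continuous map $\Theta\colon U\times A\to W$ such that $\Theta(\bar z,\cdot)$ is the identity and each $\Theta(z,\cdot)$ is a homeomorphism onto $\Upsilon(z)$.*

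*Proof.* The set $A$ is compact, and each of its neighborhoods contains $\Upsilon(z)$ for $z$ near $\bar z$.

We first remove the equations. Near $A$, the equation $e(\bar z,y)=0$ defines a $C^1$ manifold $L$. Choose a smooth matrix function $\Xi$ so close to $D_ye(\bar z,\cdot)^\top$ that $D_ye(\bar z,y)\Xi(y)$ is invertible on $A$. The map $(y,s)\mapsto y+\Xi(y)s$, with $y\in L$, is injective on $A\times\{0\}$ and has an invertible derivative there. After shrinking $L$, it is therefore a $C^1$ diffeomorphism from some $L\times\mathbb U_\delta(0)$ onto a neighborhood of $A$.

After further shrinking, the implicit function theorem gives a unique solution $s=s(z,y)\in\mathbb U_\delta(0)$ of $e(z,y+\Xi(y)s)=0$. The functions $s$ and $D_ys$ are continuous, and $s(\bar z,\cdot)=0$. Put
$$\psi_z(y):=y+\Xi(y)s(z,y),\qquad\gamma_z(y):=\max\{-1,\max\nolimits_i g_i(z,\psi_z(y))\}.$$
For $z$ near $\bar z$, the map $\psi_z$ is a homeomorphism from $\{\gamma_z\le0\}$ onto $\Upsilon(z)$, and the sets $\{\gamma_z\le0\}$ lie in one compact set $C\subset L$.

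Now we move the boundary $\Sigma:=\{\gamma_{\bar z}=0\}$. Give $L$ a compatible smooth structure. MFCQ and a partition of unity provide a smooth, compactly supported vector field on $L$ along which all active $g_i(\bar z,\cdot)$ have positive derivative at every point of $\Sigma$. Let $\Phi_t$ be its flow. By compactness, there is $\tau>0$ such that $t\mapsto\gamma_z(\Phi_t(a))$ is strictly increasing on $[-2\tau,2\tau]$ for all $a\in\Sigma$ and all $z$ near $\bar z$.

Consequently, $(a,t)\mapsto\Phi_t(a)$ embeds $\Sigma\times[-\tau,\tau]$ into $L$. The image $O$ of $\Sigma\times(-\tau,\tau)$ is open by the intermediate value theorem. Enlarge $C$ to contain $\operatorname{cl}O$. For $z$ near $\bar z$, the functions $\gamma_z$ and $\gamma_{\bar z}$ have the same nonzero sign on $C\setminus O$. Hence $t\mapsto\gamma_z(\Phi_t(a))$ has a unique zero $t(z,a)\in(-\tau,\tau)$, which is continuous in $(z,a)$.

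On each flow line, map $[-\tau,0]$ affinely onto $[-\tau,t(z,a)]$, keeping $-\tau$ fixed. Leave $A\setminus O$ fixed. Composing with $\psi_z$ gives $\Theta(z,\cdot)$. ∎

### 2.3 Simple homotopy type

Two compact polyhedra are *simple homotopy equivalent* if they are related by finitely many elementary collapses and expansions, see Cohen (1973). Compact manifolds and compact neighborhood retracts in $\mathbb R^m$ are absolute neighborhood retracts (ANRs). A *$Q$-manifold* is a separable metric space locally homeomorphic to open subsets of $Q$.

A map $\alpha\colon Y'\to Y$ is an *$\varepsilon$-equivalence* if there are a map $\beta\colon Y\to Y'$ and homotopies $\alpha\beta\simeq\mathrm{id}$ and $\beta\alpha\simeq\mathrm{id}$ such that the tracks of the first, and the $\alpha$-images of the tracks of the second, have diameter less than $\varepsilon$.

We quote the following results.

**Proposition 2.5.**

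(a) *(Edwards, Chapman; see Chapman, 1976.) If $A$ is a compact ANR, then $A\times Q$ is a $Q$-manifold, and $A\times Q\cong K\times Q$ for some compact polyhedron $K$.*

(b) *(West, Chapman; see Chapman, 1976.) Compact polyhedra $K,K'$ are simple homotopy equivalent if and only if $K\times Q\cong K'\times Q$.*

(c) *(Ferry, 1977.) For each compact $Q$-manifold $Y$ with a fixed metric, there is $\varepsilon>0$ such that every compact $Q$-manifold admitting an $\varepsilon$-equivalence to $Y$ is homeomorphic to $Y$.*

(d) *(Uniqueness of stable thickenings; Mazur, 1963, and Wall, 1966.) Let $K$ be a compact connected polyhedron and let $N\ge2\dim K+6$. Let $D_0,D_1$ be compact parallelizable smooth $N$-manifolds which are simple homotopy equivalent to $K$. If each $\partial D_j$ is connected and $\pi_1(\partial D_j)\to\pi_1(D_j)$ is bijective, then $D_0$ and $D_1$ are diffeomorphic.*

As usual, compact ANRs $A,A'$ are called simple homotopy equivalent if $A\times Q\cong A'\times Q$. By (b), this extends the polyhedral notion. It implies ordinary homotopy equivalence.

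## 3 Feasible sets under RCPLD

### 3.1 A reduction along a component

Near a single point, a parameter-free system of constant rank type can be rewritten so that MFCQ holds, see Lu (2011), Andreani et al. (2012b), and Andreani et al. (2025). We need such a reduction along a whole component. We also need to keep track of the discarded constraints, which cease to be redundant when the parameter moves.

**Lemma 3.1.** *Let $\Gamma(\bar x)$ be compact and let RCPLD hold on $\{\bar x\}\times\Gamma(\bar x)$. Then $\Gamma(\bar x)$ has finitely many components, each of which is a topological manifold. For each component $M$, there are*

- *index sets $I_0\subset I$ and $B\subset E:=I_0\cup J$,*
- *a neighborhood $U$ of $\bar x$ and an arbitrarily small bounded open set $W\supset M$ with $\operatorname{cl}W\cap\Gamma(\bar x)=M$, and*
- *a map $H=(H_i)_{i\in E}$, defined near $(\bar x,0)\in\Omega\times\mathbb R^B$ and continuous together with $D_uH$,*

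*with the following properties.*

(a) *We have $h_E(\bar x,\cdot)=0$ on $M$, and $h_E(x,y)=H(x,h_B(x,y))$ on $U\times\operatorname{cl}W$.*

(b) *The solution set in $\operatorname{cl}W$ of*
$$h_i(\bar x,y)\le0\ (i\in I\setminus I_0),\qquad h_B(\bar x,y)=0\tag{3.1}$$
*is $M$. On $M$, this system satisfies MFCQ and has the same cones $\mathcal N(\bar x,y)$ as the original one.*

(c) *The system*
$$H_i(x,u)\le0\ (i\in I_0),\qquad H_i(x,u)=0\ (i\in J)\tag{3.2}$$
*satisfies RCPLD at $(\bar x,0)$. For $x=\bar x$, the point $u=0$ is an isolated solution.*

*Proof.* Fix $\bar y\in\Gamma(\bar x)$. Put $I_0:=I_0(\bar x,\bar y)$, $E:=I_0\cup J$, and $a_i:=\nabla_yh_i(\bar x,\bar y)$.

Consider the relations among the active gradients which are nonnegative on $I(\bar x,\bar y)$. An inequality index belongs to $I_0$ exactly if it has a positive coefficient in one of them. Summation therefore gives a relation $\lambda^*$ which is supported on $I_0\cup J'$ and positive on $I_0$. In particular, the span of $(a_i)_{i\in E}$ is contained in $\mathcal N(\bar x,\bar y)$.

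*Step 1: constant rank.* Let $R$ be the space of relations among $(a_i)_{i\in I_0\cup J'}$. The cone $\{\lambda\in R\mid\lambda_{I_0}\ge0\}$ is pointed by (i), and $\lambda^*$ lies in its interior relative to $R$. Thus its extreme rays span $R$.

Let the unit vector $\lambda$ generate an extreme ray, and put $K:=\{i\in I_0\mid\lambda_i>0\}$. By extremality, all relations among $(a_i)_{i\in K\cup J'}$ are multiples of $\lambda$. By (ii), the corresponding gradients at a nearby point $(x,y)$ have a unit relation. With a suitable sign, it tends to $\lambda$ as $(x,y)\to(\bar x,\bar y)$.

Hence the space of relations on $I_0\cup J'$ has dimension at least $\dim R$ nearby. The rank cannot drop locally either. Together with (i), this shows that the gradients indexed by $E$ have constant rank near $(\bar x,\bar y)$.

*Step 2: local factorization.* Choose any $B\subset E$ such that $(a_i)_{i\in B}$ is a basis of the span of $(a_i)_{i\in E}$. Complete $u=h_B(x,y)$ by linear functions $w$ of $y-\bar y$ to local coordinates. The inverse $y=\eta(x,u,w)$ is defined on a product of balls for $x$ near $\bar x$, and it is continuous together with its $(u,w)$-derivative.

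By Step 1, $h_E(x,\eta(x,u,w))$ has vanishing $w$-derivative. Calling this function $H(x,u)$, we obtain, near $(\bar x,\bar y)$,
$$
h_E(x,y)=H(x,h_B(x,y)),\qquad\nabla_yh_i=(D_yh_B)^\top\nabla_uH_i\quad(i\in E).\tag{3.3}
$$
Since $(D_yh_B)^\top$ is injective, the two families of gradients have the same relations. So (3.2) inherits RCPLD at $(\bar x,0)$.

Suppose that nonzero solutions $u^l$ of (3.2) for $x=\bar x$ tend to zero, and let $d$ be an accumulation point of $u^l/\|u^l\|$. The numbers $\nabla_uH_i(\bar x,0)^\top d$ are nonpositive on $I_0$ and zero on $J$. The relation $\lambda^*$ forces all of them to vanish. As $H_i(x,u)=u_i$ for $i\in B$, we get $d=0$, a contradiction. This proves (c).

*Step 3: the reduced system.* By (c) and $H(\bar x,0)=0$, the set $\Gamma(\bar x)$ coincides near $\bar y$ with the solution set of (3.1), and $h_E(\bar x,\cdot)$ vanishes on it.

Take a relation among the active gradients of (3.1) at $\bar y$ which is nonnegative on its inequalities. After adding a large multiple of $\lambda^*$, the definition of $I_0$ shows that the coefficients on $I\setminus I_0$ vanish. The remaining coefficients of the original relation vanish by the choice of $B$. Thus (3.1) satisfies MFCQ at $\bar y$, and hence nearby. Its cone at $\bar y$ equals $\mathcal N(\bar x,\bar y)$, because the latter contains the span of $(a_i)_{i\in E}$.

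So $\Gamma(\bar x)$ is locally a manifold. Being compact, it has finitely many components.

*Step 4: gluing.* Let $y'\in\Gamma(\bar x)$ be close to $\bar y$. By (3.3) and $h_B(\bar x,y')=0$, the gradients indexed by $E$ have the same relations at $y'$ as at $\bar y$. In particular, $\lambda^*$ is a relation at $y'$, and $I_0\subset I_0(\bar x,y')$. The reverse inclusion follows from MFCQ for (3.1) at $y'$, after expressing the gradients indexed by $E$ through those indexed by $B$.

Therefore $I_0$ and the collection of admissible sets $B$ are locally constant on $\Gamma(\bar x)$, and so they are constant on $M$. Fix one $B$.

At each $y'\in M$, the identity (3.3) determines the germ of $H$ at $(\bar x,0)$ uniquely. Indeed, by the implicit function theorem, every $(x,u)$ near $(\bar x,0)$ equals $(x,h_B(x,y))$ for some $y$ near $y'$. The map $H$ constructed at $\bar y$ also works at all nearby $y'\in M$. Hence the germ is locally constant on $M$, and thus constant.

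One representative $H$ therefore satisfies (3.3) on a neighborhood of $\{\bar x\}\times M$. Compactness of $M$ gives $U$ and $W$, and (a) and (b) follow. ∎

Only values near the feasible set were used in Lemmas 2.3 and 3.1. Both lemmas thus apply to systems defined on an open set, such as (3.2).

### 3.2 Stability up to a cube

The solution sets of (3.2) are small, but they need not be convex. The next lemma identifies them. For parameter-free systems, we omit $x$ from the notation.

**Lemma 3.2.** *Let $P$ be the nonempty compact solution set of a parameter-free $C^1$ system on an open set, and let RCPLD hold on $P$. Suppose that*
$$u'-u\notin\mathcal N(u)\qquad\text{for all distinct }u,u'\in P.\tag{3.4}$$
*Then $P$ is homeomorphic to a cube.*

*Proof.* Fix $u^0\in P$. By Lemma 3.1, the components of $P$ are compact and relatively open. If one of them missed $u^0$, a point $u$ of it nearest to $u^0$ would satisfy $u^0-u\in\mathcal N(u)$. So $P$ is connected. Lemma 3.1(b) then describes $P$, within an open set, by a system $g(u)\le0$, $e(u)=0$ which satisfies MFCQ and has the cones $\mathcal N(u)$.

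For $t>0$, add the constraint $\|u-u^0\|^2\le t^2$. A failure of MFCQ at $u$ would give $u^0-u\in\mathcal N(u)$ with $\|u-u^0\|=t$, which (3.4) excludes. By Lemma 2.4, the homeomorphism type of $P_t:=P\cap\mathbb B_t(u^0)$ is locally constant in $t>0$. Since $P_t=P$ for large $t$, all $P_t$ are homeomorphic to $P$.

For small $t$, the set $(P_t-u^0)/t$ is given by
$$\|w\|^2\le1,\qquad t^{-1}g_i(u^0+tw)\le0\quad(g_i(u^0)=0),\qquad t^{-1}e(u^0+tw)=0.$$
These functions and their $w$-derivatives extend continuously to $t=0$, where the last two groups become the linearized constraints. The limit set is nonempty, compact, and convex. MFCQ at $u^0$ gives it a Slater point and independent equations, so it satisfies MFCQ everywhere.

By Lemma 2.4 again, $P$ is homeomorphic to this convex set, and hence to a cube. ∎

**Theorem 3.3.** *Let $\Gamma$ be locally bounded at $\bar x$ and let RCPLD hold on $\{\bar x\}\times\Gamma(\bar x)$. Then the components $M_1,\dots,M_r$ of $\Gamma(\bar x)$ have disjoint open neighborhoods $W_1,\dots,W_r$ such that, for all $x$ near $\bar x$, the set $\Gamma(x)$ lies in their union and, for each $j$,*
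$$\Gamma(x)\cap W_j=\varnothing\qquad\text{or}\qquad\Gamma(x)\cap W_j\cong M_j\times[0,1]^{k_j(x)}$$
*with some $k_j(x)\ge0$. As $x\to\bar x$, those sets $\Gamma(x)\cap W_j$ which are nonempty converge to $M_j$ in the Hausdorff distance.*

*Proof.* Choose disjoint sets $W_j$ according to Lemma 3.1. By local boundedness, they cover $\Gamma(x)$ for $x$ near $\bar x$. Fix one component $M$ with its data $W,I_0,B,H$, and define
$$\Upsilon(x,u):=\{y\in W\mid h_i(x,y)\le0\ (i\in I\setminus I_0),\ h_B(x,y)=u\}.$$
By Lemma 3.1(b) and compactness of $\operatorname{cl}W$, these sets lie in one compact subset of $W$ for $(x,u)$ near $(\bar x,0)$. Lemma 2.4 gives a continuous map $\Theta$ such that $\Theta(x,u,\cdot)\colon M\to\Upsilon(x,u)$ is a homeomorphism and $\Theta(\bar x,0,\cdot)$ is the identity.

Let $P(x)$ be the solution set of (3.2) in $\mathbb B_\delta(0)$. We choose $\delta>0$ so small that

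- $P(\bar x)=\{0\}$,
- $\Theta(x,u,\cdot)$ is defined for $\|u\|\le\delta$ and $x$ near $\bar x$, and
- Lemma 2.3 applies to (3.2) with $V\supset\mathbb B_\delta(0)$.

By compactness, each neighborhood of $0$ contains $P(x)$ for $x$ near $\bar x$. Likewise, $h_B(x,\cdot)$ tends to zero uniformly on $\Gamma(x)\cap W$. Lemma 3.1(a) therefore gives the disjoint union
$$\Gamma(x)\cap W=\bigcup\nolimits_{u\in P(x)}\Upsilon(x,u).$$
Hence $(y,u)\mapsto\Theta(x,u,y)$ is a continuous bijection from the compact set $M\times P(x)$ onto $\Gamma(x)\cap W$, and so it is a homeomorphism. Since $\Theta(x,u,y)\to y$ uniformly on $M$ as $(x,u)\to(\bar x,0)$, the convergence claim follows as well.

Finally, let $P(x)\neq\varnothing$, with $x$ so close to $\bar x$ that $P(x)\subset\mathbb U_\delta(0)$. By Lemma 2.3, system (3.2) with this fixed $x$ satisfies RCPLD on $P(x)$. Applying (2.1) with a feasible point $\nu$ gives (3.4). By Lemma 3.2, $P(x)$ is homeomorphic to a cube. ∎

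Under these assumptions, R-regularity can only fail through the loss of an entire component.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, the following statements are equivalent.*

(a) *$\Gamma$ is R-regular at every point of $\{\bar x\}\times\Gamma(\bar x)$.*

(b) *$\Gamma$ is lower semicontinuous at $\bar x$.*

(c) *$\Gamma(x)$ and $\Gamma(\bar x)$ have the same number of components for all $x$ near $\bar x$.*

*They hold whenever $\Gamma(\bar x)$ is connected.*

*Proof.* Continuity of the residual gives (a)⇒(b). Conversely, assume (b) and fix $\bar y\in\Gamma(\bar x)$. For $(x,\nu)$ near $(\bar x,\bar y)$, a projection $y$ of $\nu$ onto $\Gamma(x)$ is near $\bar y$. By Lemma 2.3, RCPLD holds at $(x,y)$. Hence $\nu-y\in\mathcal N(x,y)$, and (2.1) yields (a).

By Theorem 3.3, both (b) and (c) say that all the sets $\Gamma(x)\cap W_j$ are nonempty for $x$ near $\bar x$. For $r=1$, this follows from $\Omega\subset\operatorname{dom}\Gamma$. ∎

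Thus convexity of the data in Mehlitz and Minchenko (2020, Theorem 3.3) can be replaced by connectedness of the single set $\Gamma(\bar x)$. No weaker property of this set suffices. To state this, call $A$ an *RCPLD set* if it is the nonempty compact solution set of a parameter-free $C^1$ system which satisfies RCPLD on $A$.

**Example 3.5.** Let $A$ be any disconnected RCPLD set and let $M$ be one of its components. Choose a smooth function $\beta$ which equals $0$ near $M$ and $1$ near $A\setminus M$. Add the constraint $x\beta(y)\le0$, with $\Omega=[0,1]$. Its $y$-gradient vanishes near $A$, so RCPLD is retained. We have $\Gamma(0)=A$ and $\Gamma(x)=M$ for $x>0$. Hence R-regularity fails at every point of $\{0\}\times(A\setminus M)$.

## 4 The limits of R-regularity

### 4.1 A topological obstruction

We now drop all constraint qualifications. The proof below builds retractions by the iteration which Michael (1959) used for paraconvex sets. The passage from uniform retractions to controlled equivalences is a familiar device in metric geometry, see Petersen (1990) and Ferry (1994).

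**Theorem 4.1.** *Let $\Gamma$ be locally bounded at $\bar x$ and R-regular on $\{\bar x\}\times\Gamma(\bar x)$. Then, for all $x$ near $\bar x$, the set $\Gamma(x)$ is a compact ANR and*
$$\Gamma(x)\times Q\cong\Gamma(\bar x)\times Q.$$

*Proof.* By compactness, the error bound holds with one constant $\kappa$ on $U\times W$, where $U$ is a neighborhood of $\bar x$ and $W$ is a compact neighborhood of $\Gamma(\bar x)$. Together with local boundedness, this shows that the Hausdorff distance $\omega(x)$ between $\Gamma(x)$ and $\Gamma(\bar x)$ tends to zero as $x\to\bar x$.

Shrink $U$ and choose $\delta>0$ such that, for all $x\in U$, we have $\Gamma(x)+\mathbb B_{3\delta}(0)\subset W$ and
$$
\|\nabla_yh_i(x,y)-\nabla_yh_i(x,y')\|\le\frac1{8\kappa}\qquad(y,y'\in W,\ \|y-y'\|\le4\delta,\ i\in I\cup J).\tag{4.1}
$$

Fix $x\in U$, and put $d(y):=\operatorname{dist}(y,\Gamma(x))$ and $O:=\{d<\delta\}$. The open sets $\{y\in O\mid\|y-a\|<2d(y)\}$, $a\in\Gamma(x)$, cover $O\setminus\Gamma(x)$. Take a subordinate locally finite partition of unity $(\psi_a)$. Define $T(y):=\sum_a\psi_a(y)a$ on $O\setminus\Gamma(x)$ and $T(y):=y$ on $\Gamma(x)$. Then $\|T(y)-y\|\le2d(y)$, so $T$ is continuous on $O$.

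For $y\notin\Gamma(x)$, the point $T(y)$ and all $a$ with $\psi_a(y)>0$ lie in $\mathbb B_{2d(y)}(y)\subset W$. Expand $h_i(x,a)$ to first order at $T(y)$ and average over $a$. The linear terms cancel, and (4.1) gives
$$\Bigl|h_i(x,T(y))-\sum\nolimits_a\psi_a(y)h_i(x,a)\Bigr|\le\frac{d(y)}{2\kappa}.$$
All the points $a$ are feasible. Hence $\operatorname{res}(x,T(y))\le d(y)/(2\kappa)$, and the error bound gives $d(T(y))\le d(y)/2$.

The iterates of $T$ therefore converge uniformly to a retraction $r_x\colon O\to\Gamma(x)$ with
$$\|r_x(y)-y\|\le4\operatorname{dist}(y,\Gamma(x)).$$
In particular, $\Gamma(x)$ is a compact ANR.

Let $\omega:=\omega(x)<\delta/8$. The maps $\alpha:=r_{\bar x}|_{\Gamma(x)}$ and $\beta:=r_x|_{\Gamma(\bar x)}$ move points by at most $4\omega$. The homotopy
$$(y,t)\mapsto r_x\bigl((1-t)y+t\beta\alpha(y)\bigr)$$
joins the identity of $\Gamma(x)$ to $\beta\alpha$. The track of $y$ stays within $40\omega$ of $y$, and its $\alpha$-image stays within $44\omega$ of $y$. The same construction applies to $\alpha\beta$.

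Thus $\alpha$, and with it $\alpha\times\mathrm{id}_Q$, is an $\varepsilon$-equivalence for every $\varepsilon>88\omega$. Since $\omega(x)\to0$, Proposition 2.5(a) and (c) finish the proof. ∎

The first example below shows that the Hilbert cube is needed. The second shows that RCPLD cannot be relaxed to CRSC in Section 3.

**Example 4.2.** For $x\in[0,1]$, let
$$\Gamma(x):=\{y\in\mathbb R^2\mid-1\le y_1\le1,\ 0\le y_2\le xy_1^2\}.$$
Project $y_1$ onto $[-1,1]$, and then project $y_2$ onto the resulting interval. On bounded sets, this moves $y$ by at most a fixed multiple of the residual. So $\Gamma$ is R-regular everywhere.

The set $\Gamma(0)$ is a segment. For $x>0$, the $(k+2)$-dimensional space $\Gamma(x)\times[0,1]^k$ is separated by its $k$-dimensional subset $\{0\}\times[0,1]^k$. No cube is separated by a subset of codimension two. Hence $\Gamma(x)$ and $\Gamma(0)$ do not become homeomorphic after multiplication by finite-dimensional cubes.

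**Example 4.3.** Let $A=\{g\le0,\ e=0\}\subset(-1,1)^m$ be any nonempty compact set with a polynomial description satisfying MFCQ. Let the integer $q$ exceed all degrees. For $x\in[0,1]$, consider the polynomial system
$$x^qg(y/x)\le0,\qquad x^qe(y/x)=0,\qquad-x\le y_k\le x\quad(k=1,\dots,m).$$
Its solution set is $\Gamma(x)=xA$, so $\Gamma$ is Lipschitz continuous in the Hausdorff distance. MFCQ holds for $x>0$. At $(0,0)$, all box constraints belong to $I_0(0,0)$, and their gradients have rank $m$ everywhere. Hence CRSC holds on the whole graph.

Nevertheless, $\Gamma(0)$ is a point. If $A$ is not contractible, for instance if it is a circle, then $\Gamma$ is not R-regular at $(0,0)$ by Theorem 4.1.

### 4.2 Deformations under RCPLD

A *deformation* from $A_0$ to $A_1$ is a mapping (1.1), in any dimension $m$, which satisfies Assumption 2.1 with $\Omega=[0,1]$, has a bounded graph over $\Omega$, and fulfills $\Gamma(0)\cong A_0$ and $\Gamma(1)\cong A_1$.

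We show that Theorem 4.1 is the only obstruction, even for right-hand side perturbations along a segment.

**Theorem 4.4.** *For connected RCPLD sets $A_0$ and $A_1$, the following statements are equivalent.*

(a) *There is a deformation from $A_0$ to $A_1$ of the form $\Gamma(x)=\{y\mid G(y)\le xb\}$, with $G$ of class $C^\infty$ and a fixed vector $b$, which has connected images and satisfies MFCQ for $0<x<1$ and RCPLD for $x\in\{0,1\}$.*

(b) *There is a deformation from $A_0$ to $A_1$ which has connected images and satisfies RCPLD on its graph.*

(c) *There is a deformation from $A_0$ to $A_1$ which is R-regular on its graph.*

(d) *$A_0$ and $A_1$ are simple homotopy equivalent.*

(e) *$A_0\times[0,1]^{k_0}\cong A_1\times[0,1]^{k_1}$ for some finite $k_0,k_1$.*

*Proof.* The implications (a)⇒(b) and (e)⇒(d) are immediate, and (b)⇒(c) follows from Corollary 3.4. Under (c), Theorem 4.1 shows that the homeomorphism type of $\Gamma(x)\times Q$ is locally constant on $[0,1]$, which gives (d).

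We assume (d) and prove (e) and (a). The idea is to thicken $A_0$ to a smooth domain and then to shrink this domain onto a copy of $A_1$.

*Step 1: smooth descriptions.* By Lemma 3.1(b), $A_j\subset\mathbb R^{m_j}$ is the solution set, in the closure of a bounded open neighborhood $W_j$, of a system satisfying MFCQ. Approximate its data by polynomials in the $C^1$ norm on $\operatorname{cl}W_j$. For close approximations, the solution set stays in a compact subset of $W_j$ and satisfies MFCQ. It is homeomorphic to $A_j$ by Lemma 2.4, applied with a convergent sequence as parameter space.

Add a smooth inequality whose function equals $-1$ near the new solution set and $1$ outside $W_j$. Then append variables which are constrained to vanish. For any $N\ge\max\{m_0,m_1\}$, we may thus assume that
$$A_j=\{y\in\mathbb R^N\mid g^j(y)\le0,\ e^j(y)=0\}$$
with smooth data satisfying MFCQ. For the list $c^j:=(g^j,e^j,-e^j)$, the set $\{c^j\le1/2\}$ is compact. We call the entries $e^j_i$ and $-e^j_i$ an *opposite pair*.

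By MFCQ, every positively dependent family of active gradients of $c^j$ at a point of $A_j$ contains an opposite pair.

*Step 2: thickening.* There is $\varepsilon\in(0,1/2]$ such that, for $j=0,1$,
$$
c^j(y)\le\varepsilon\quad\Longrightarrow\quad\bigl(\nabla c^j_k(y)\bigr)_{k:\,c^j_k(y)>0}\text{ is not positively dependent}.\tag{4.2}
$$
Otherwise, compactness gives a sequence converging to a point of $A_j$ along which one fixed set of entries is positive and has positively dependent gradients. This set contains no opposite pair. In the limit, it is active and still positively dependent, contrary to Step 1.

Let $\chi(s):=\exp(-1/s)$ for $s>0$ and $\chi(s):=0$ otherwise. For $t\in[0,\varepsilon]$, define
$$
\rho_j:=\sum\nolimits_k\chi(c^j_k)-\chi(\varepsilon/2),\qquad D_j:=\{\rho_j\le0\},\qquad\Upsilon_j(t):=\{\rho_j\le0,\ c^j\le t\}.
$$
We have $\rho_j<0$ on $A_j$ and $c^j\le\varepsilon/2$ on $D_j$. Hence $D_j$ is compact, $\Upsilon_j(0)=A_j$, and $\Upsilon_j(\varepsilon)=D_j$.

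At $t=0$, RCPLD holds by Step 1, since the gradients of an opposite pair are linearly dependent everywhere.

Let $t>0$, and suppose that some constraint is active at $y\in\Upsilon_j(t)$. Then some entry of $c^j(y)$ is positive. By (4.2) and Gordan's theorem, there is a direction along which all positive entries have negative derivative. This covers every active constraint $c^j_k\le t$. It also covers $\rho_j$, whose gradient is a combination with positive coefficients of the gradients of the positive entries. So MFCQ holds for $t>0$. In particular, $D_j$ is a smooth compact domain in $\mathbb R^N$.

Theorem 3.3 at $t=0$ and Lemma 2.4 on $(0,\varepsilon]$ now give
$$
\Upsilon_j(t)\cong D_j\cong A_j\times[0,1]^{k_j}\qquad(0<t\le\varepsilon),\tag{4.3}
$$
where $k_j=N-\dim A_j$ by comparison of dimensions.

*Step 3: the two domains are diffeomorphic.* By (d) and Proposition 2.5(a), there is a compact connected polyhedron $K$ with $A_j\times Q\cong K\times Q$ for both $j$. It does not depend on $N$. Take
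$$N\ge\max\{2\dim K+6,\ m_0+3,\ m_1+3\}.$$
By (4.3) and Proposition 2.5(b), both $D_j$ are simple homotopy equivalent to $K$. As domains in $\mathbb R^N$, they are parallelizable.

Write $C:=[0,1]^{k_j}$. Under (4.3), the boundary of $D_j$ corresponds to
$$(A_j\times\partial C)\cup(\partial A_j\times C).$$
This set is connected. Since $k_j\ge3$, the sphere $\partial C$ is simply connected. Thus $A_j\times\partial C\to A_j\times C$ induces an isomorphism of fundamental groups. For each component $Y$ of $\partial A_j$, attaching $Y\times C$ along $Y\times\partial C$ leaves the fundamental group unchanged by van Kampen's theorem. Hence $\pi_1(\partial D_j)\to\pi_1(D_j)$ is bijective.

Proposition 2.5(d) yields a diffeomorphism $\theta\colon D_0\to D_1$. In view of (4.3), this proves (e).

*Step 4: the deformation.* Extend $\theta$ to a smooth map on $\mathbb R^N$, and set
$$
\Gamma(x):=\bigl\{y\in\mathbb R^N\bigm|\rho_0(y)\le0,\ \ c^0(y)\le2\varepsilon x,\ \ c^1(\theta(y))\le2\varepsilon(1-x)\bigr\}.
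$$
This system has the form required in (a), and all its images lie in $D_0$.

For $x\le1/2$, the last group is inactive on $D_0$, so the system reduces to that of $\Upsilon_0(2\varepsilon x)$.

For $x\ge1/2$, the middle group is inactive on $D_0$, and $\theta$ maps $\Gamma(x)$ homeomorphically onto $\Upsilon_1(2\varepsilon(1-x))$. The derivative of $\theta$ is invertible on $D_0$. On $\partial D_0$, the gradient of $\rho_1\circ\theta$ is a positive multiple of $\nabla\rho_0$. Hence MFCQ transfers for $1/2\le x<1$. At $x=1$, each positively dependent active family again contains an opposite pair, so RCPLD holds.

All images are connected by (4.3). Finally, $\Gamma(0)=A_0$ and $\theta(\Gamma(1))=A_1$. This proves (a). ∎

The equivalence of (b) and (c) limits any further improvement of the qualification condition. Whatever sufficient condition for R-regularity is used in place of RCPLD, it cannot join a pair of connected RCPLD sets which RCPLD does not already join.

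Two examples show that the invariant lies strictly between homeomorphism type and homotopy type.

**Example 4.5.** In $\mathbb R^3$, let $A_0$ be a planar disc with two holes, and let $A_1$ be a torus of revolution with an open cap removed. Both have smooth descriptions with linearly independent active gradients. They are not homeomorphic, since they have three and one boundary circles, respectively. By Lemma 2.4, no deformation satisfying MFCQ on its whole graph joins them.

Carry out Steps 1 and 2 with $N=3$. Both domains $D_j\cong A_j\times[0,1]$ are orientable handlebodies of genus two, and hence diffeomorphic. Step 4 gives a deformation in $\mathbb R^3$ as in (a).

Thus RCPLD does not preserve the homeomorphism type along a path, even between images of equal dimension. Three variables are the fewest for which this happens with connected images. Indeed, compact connected manifolds in the plane are determined by their dimension and homotopy type.

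**Example 4.6.** The lens spaces $L(7,1)$ and $L(7,2)$ are homotopy equivalent but not simple homotopy equivalent, see Cohen (1973, Chapter V). As closed orientable $3$-manifolds, they are parallelizable, so they embed in a Euclidean space with trivial normal bundle. The normal coordinates of a tubular neighborhood, extended by a cutoff, give equations with independent gradients. One inactive inequality excludes all other zeros. Both spaces are therefore RCPLD sets.

By Theorem 4.4, every deformation between them has a point at which R-regularity fails, whatever the number of variables and constraints.

## 5 Applications

### 5.1 Parametric optimization

Consider the optimal value function and the solution mapping
$$\varphi(x):=\min_y\{f(x,y)\mid y\in\Gamma(x)\},\qquad S(x):=\{y\in\Gamma(x)\mid f(x,y)-\varphi(x)\le0\}.$$
Following Mehlitz and Minchenko, we write RCPLD$_S$ for RCPLD applied to this description of $S$.

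**Assumption 5.1.** The functions $f$ and $\nabla_yf$ are continuous on $\Omega\times\mathbb R^m$, the mapping $\Gamma$ is locally bounded on $\Omega$, and $\varphi$ is continuous on $\Omega$.

The last requirement follows from the others if $\Gamma$ has connected images and satisfies RCPLD on its graph, by Corollary 3.4 and Berge's maximum theorem.

Under Assumption 5.1, the images of $S$ are nonempty and its description satisfies Assumption 2.1. Theorem 3.3 and Corollary 3.4 therefore give the following result.

**Corollary 5.2.** *Let Assumption 5.1 hold, and let RCPLD$_S$ hold on $\{\bar x\}\times S(\bar x)$. For $x$ near $\bar x$, each component of $S(x)$ is homeomorphic to the product of a component of $S(\bar x)$ with a cube. Moreover, $S$ is R-regular on $\{\bar x\}\times S(\bar x)$ if and only if the number of components of $S(x)$ is constant near $\bar x$. This is the case if $S(\bar x)$ is connected.*

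The choice $f=0$ shows that all deformations from Theorem 4.4(a) occur as solution mappings satisfying RCPLD$_S$.

**Example 5.3.** For $x\in[0,1]$, consider the nonconvex problem
$$\min_{y\in\mathbb R^3}\{\|y\|^2\mid1+x\le\|y\|^2\le3,\ -x\le y_3\le x\}.$$
Here $\varphi(x)=1+x$. The active gradients in the description of $S$ are among $\pm2y$ and $\pm(0,0,1)$, and $y$ is not vertical on $S(x)$. Every positively dependent family thus contains an opposite pair, so RCPLD$_S$ holds. The set $S(0)$ is a circle, and $S(x)$ is an annulus for $x>0$. By Corollary 5.2, $S$ is R-regular on its graph.

### 5.2 Bilevel optimization

Let $X\subset\operatorname{dom}\Gamma$ be nonempty and compact, and put $\Omega:=X$. The pessimistic bilevel problem is
$$
\min_{x\in X}\varphi_p(x),\qquad\varphi_p(x):=\max_y\{F(x,y)\mid y\in S(x)\}.\tag{5.1}
$$
Mehlitz and Minchenko (2020, Theorem 4.16) obtain its solvability from RCPLD$_S$ for convex lower level problems. When $\varphi$ is continuous, convexity can be replaced by a condition which is also necessary.

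**Theorem 5.4.** *Let Assumption 5.1 hold, and let RCPLD$_S$ hold at all $(x,y)$ with $x\in X$ and $y\in S(x)$. Then the following statements are equivalent.*

(a) *The number of components of $S(x)$ is locally constant on $X$.*

(b) *Problem (5.1) has a solution for every continuous $F$.*

(c) *Problem (5.1) has a solution for every $F$ of class $C^\infty$.*

*Proof.* Under (a), $S$ is lower semicontinuous by Corollary 3.4. Hence the finite function $\varphi_p$ is lower semicontinuous on the compact set $X$, and (b) follows. Clearly, (b) implies (c).

Suppose that (a) fails at $\bar x$. By Theorem 3.3, there are a component $M$ of $S(\bar x)$, an open set $W\supset M$, and a sequence $x^l\to\bar x$ in $X$ with $S(x^l)\cap W=\varnothing$. Choose a smooth $\beta\ge0$ which is supported in $W$ and equals $1$ on $M$. Put
$$F(x,y):=\|x-\bar x\|^2+\beta(y).$$
Then $\varphi_p>0$ on $X$, while $\varphi_p(x^l)=\|x^l-\bar x\|^2\to0$. So (c) fails. ∎

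## 6 Conclusions

For locally bounded systems satisfying RCPLD, a component of the feasible set can locally change its topology in only two ways: it can disappear, or it can acquire a cube factor. This identifies connectedness as the exact substitute for convexity in the R-regularity theorem of Mehlitz and Minchenko.

Along paths of parameters, the cube factors cannot in general be cancelled. For compact connected RCPLD sets, with the ambient dimension left free, the invariant which remains is exactly the simple homotopy type. R-regularity alone already preserves it, while the weaker condition CRSC does not even preserve the homotopy type. Apart from Example 4.5, we have not determined the least number of variables needed to join a given pair of sets.
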